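# Limits of Approximate Nash Equilibria in Partially Observed Risk-Sensitive Mean-Field Games with Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns discrete-time games with $N$ risk-averse agents who minimize an exponential cost over $T$ stages. Each agent sees a noisy signal of its own state and the empirical distribution of all states. We assume finite spaces, strictly positive kernels, a Lipschitz cost, and dynamics that depend only weakly on the empirical distribution. For approximate Nash equilibria whose error per stage vanishes as $N,T\to\infty$, we determine all limits of the cost and of the time-averaged law of the empirical distribution. The limit set does not depend on the relative speeds of $N$ and $T$, and it coincides with that of the infinite-population game with public signals. Both statements fail for risk-neutral agents. The set is described by a folk theorem whose threshold is the worst cost that a continuum of agents can enforce without detecting deviations. As the risk factor vanishes, this threshold is asymptotically between the best and the worst long-run costs of risk-neutral mean-field equilibria.

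**Keywords:** Mean field games · partial observation · risk-sensitive cost · convergence problem · folk theorem.

## 1 Introduction

Mean-field games were proposed in [15, 18] as a tractable description of games with many similar agents. A full justification of this description has two parts. Equilibria of the infinite-population model should give approximate Nash equilibria of the finite game, and all equilibria of the finite game should be close to equilibria of the infinite-population model. The second part is known to fail over long horizons. Given enough time, a finite population can detect a single deviator statistically and punish it, whereas a continuum cannot.

In this paper, we show that risk aversion removes this obstruction, and we compute the resulting limit. We work with a finite-state version of the partially observed model of Saldi, Başar and Raginsky [24], in which the agents also observe the mean-field term. The kernels are strictly positive and the coupling through the dynamics is weak. The coupling through the cost is an arbitrary Lipschitz function. Policies may be asymmetric, discontinuous, and dependent on the entire history.

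The mechanism is as follows. When $N$ is large, one agent changes the probability of the relevant public histories by a factor of at most $e^{\eta T}$, with $\eta$ small. Such a factor is enough for a statistical test, and so it matters to a risk-neutral agent. It changes the criterion $\frac1{\lambda T}\log E[e^{\lambda C}]$ by only $\eta/\lambda$. A risk-averse agent therefore treats the mean-field term as exogenous, however long the game lasts.

The limit set is nevertheless not described by the usual optimality condition. An agent's exponential cost is determined by its unlucky histories, while the mean-field term is determined by typical histories. The right condition compares two numbers: the average cost that the population perceives from its observations, and the best risk-sensitive cost that a single agent can obtain.

In the literature, the convergence of closed-loop equilibria has mostly been studied for a fixed horizon. In [16, 17], the authors show that the limits are mean-field equilibria with a possibly random measure flow. For ergodic costs, reference [2] studies convergence when agents use only their own states. In [5], the authors give an ergodic game with a unique mean-field equilibrium whose closed-loop equilibrium costs fill an interval in the limit. Counterexamples based on retaliation also appear in [9]. For repeated games, anti-folk theorems are proved in [1, 12, 14, 19, 22] with the discount factor held fixed. The error in [19], for instance, grows linearly with the effective horizon. Reference [25] studies the trade-off between patience and the precision of monitoring.

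For risk-sensitive criteria, mean-field equilibria are studied in [26] in continuous time and in [23, 24] in discrete time. More recent works treat other risk measures [7], graphon models [6], and robust formulations [8]. The approximation results in these works concern a fixed horizon or discount factor. To our knowledge, the joint limit in $N$ and $T$ has not been characterized before.

The finite game and the infinite-population game are defined in Sections 2 and 3. Theorem 1, proved in Section 4, states that all limit outcomes lie in a set $\mathcal E$. Theorem 2, stated in Section 5 and proved in Section 6, shows that every point of $\mathcal E$ is attained. Section 7 treats a vanishing risk factor. Section 8 gives an explicit formula for a class of models and a risk-neutral counterexample. Section 9 concludes.

The closest earlier works are [24], [16] and [5]. In [24], one mean-field equilibrium is shown to be approximately Nash when $N$ exceeds a threshold that depends on the horizon or the discount factor. Here we describe all approximate equilibria, and our threshold for $N$ does not grow with $T$. The use of random flows follows [16]. Several tools are borrowed: the "privacy blanket" decomposition [4], a union bound over public histories [11], the entropy chain rule combined with Pinsker's inequality [13], bounds on relative value functions of partially observed control problems [20], jointly controlled lotteries [3], and review strategies [21].

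**Notation.** We write $\mathcal P(\mathsf E)$ for the probability measures on $\mathsf E$, and $|\cdot|$ for the $\ell^1$ norm when $\mathsf E$ is finite. For sequences of measures, $\|z-z'\|=\sum_t|z_t-z'_t|$. The space $\mathcal P(\mathcal P(\mathsf E))$ carries the Wasserstein distance $W_1$. Relative entropy is denoted by $H(Q|P)$. We use the variational formula [10]
$$\tfrac1\lambda\log E_P[e^{\lambda F}]=\max_Q\big\{E_Q[F]-\tfrac1\lambda H(Q|P)\big\},\tag{1}$$
where $Q$ ranges over the laws carried by the finite support of $P$.

## 2 Finite Player Game Model

### 2.1 Original Game Model

Let $\mathsf S$, $\mathsf A$ and $\mathsf Y$ be finite state, action and observation spaces, with $|\mathsf S|\ge2$. At stage $t=0,\dots,T-1$, Agent $i$ has state $s_i(t)$, observation $y_i(t)$ and action $u_i(t)$. The mean-field term is $d_t=\frac1N\sum_i\delta_{s_i(t)}$. The initial states are independent with law $\kappa_0$. Given the past, the following draws are made independently across agents:
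$$y_i(t)\sim l(\cdot|s_i(t)),\qquad u_i(t)\sim\pi^i_t\big(\cdot\,|\,y_i(0),u_i(0),\dots,y_i(t),\,d_0,\dots,d_t\big),$$
$$s_i(t+1)\sim q(\cdot|s_i(t),u_i(t),d_t).$$
Here $\pi^i$ is the policy of Agent $i$. There is no correlation device.

Fix a risk factor $\lambda>0$. The cost of Agent $i$ under $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ is
$$V_i(\boldsymbol\pi)=\frac1{\lambda T}\log E\big[e^{\lambda C_i}\big],\qquad C_i=\sum_{t<T}m(s_i(t),u_i(t),d_t).$$

**Definition 1.** The profile $\boldsymbol\pi$ is an *$\varepsilon$-Nash equilibrium* if $V_i(\boldsymbol\pi)\le V_i(\pi',\boldsymbol\pi^{-i})+\varepsilon$ for all $i$ and all policies $\pi'$. Its *outcome* is $(\Lambda,V_1(\boldsymbol\pi))$, where $\Lambda=\frac1T\sum_t\mathrm{Law}(d_t)$.

The following conditions are in force throughout.

**Assumption 1.**

- (a) The cost $m$ takes values in $[0,1]$ and is Lipschitz in the mean-field term.
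- (b) All entries of $\kappa_0$, $q$ and $l$ are at least $\delta>0$.
- (c) There is $L<\delta/2$ such that $q(s'|s,u,d')\ge(1-L|d-d'|)\,q(s'|s,u,d)$ for all arguments.

Condition (c) holds with $L=0$ when the agents interact only through their costs. The letter $c$ denotes constants that depend only on these data and on $\lambda$.

### 2.2 Equivalent Single-Agent Model

An *environment* $(P,z)$ consists of a law $P$ for finite-valued public signals $\xi=(\xi_0,\dots,\xi_{T-1})$ and a *flow* $z_t=z_t(\xi_0,\dots,\xi_t)\in\mathcal P(\mathsf S)$. A generic agent evolves as in Section 2.1, with $z_t$ in place of $d_t$ in $q$ and $m$, and with the signals in place of $d$ in its policy. It has no influence on $\xi$. Its initial law is $\kappa_0$ unless stated otherwise.

We write its path as $x=(s,o)$, where $s$ lists the states and $o$ lists the observations and actions. Let $P^\pi_{\xi,z}$ be the law of $x$ given $\xi$, and let $C$ be the total cost. Define
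$$J(\pi;P,z)=\frac1{\lambda T}\log E_PE^\pi_{\xi,z}[e^{\lambda C}],\qquad b(P,z)=\min_\pi J(\pi;P,z),\qquad\Lambda(P,z)=\frac1T\sum_t\mathrm{Law}(z_t).$$
We call $b$ the *best-response cost*. By Kuhn's theorem, policies may be identified with mixtures of deterministic policies. They then form a simplex, on which $P^\pi_{\xi,z}$ is linear.

The agent does not see its cost, so we need the part of the cost that it can infer. For an interval $I$ of stages, put
$$Z^\theta_I(o,z)=\sum_{s\in\mathsf S^I}\ \prod_{t\in I}l(y(t)|s(t))\,e^{\theta m(s(t),u(t),z_t)}\prod_{t,\,t+1\in I}q(s(t+1)|s(t),u(t),z_t).$$
The *perceived cost* is $\hat C_I(o,z)=\frac1\lambda\log(Z_I^\lambda/Z_I^0)$, which lies in $[0,|I|]$. We omit $I$ when it is the whole horizon.

**Lemma 1.** *There is a constant $c_0$ with the following properties.*

1. *For adjacent intervals, $|\hat C_{I\cup I'}-\hat C_I-\hat C_{I'}|\le c_0$.*
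2. *For every policy and initial law, $\big|\frac1\lambda\log E^\pi_{\xi,z}[e^{\lambda C}\,|\,o]-\hat C(o,z)\big|\le c_0$.*
3. *Replacing $z$ by $z'$ changes $\hat C$ and $\frac1\lambda\log E^\pi_{\xi,z}[e^{\lambda C}]$ by at most $c_0\|z-z'\|$. Replacing the initial law changes the latter by at most $c_0$.*
4. *If $P(\|z-z'\|>\eta T)\le e^{-\lambda T}$, then $|J(\pi;P,z)-J(\pi;P,z')|\le c_0(\eta+1/T)$ for every $\pi$, even if the two initial laws differ.*

*Proof.* Joining two intervals inserts one factor from $[\delta,1]$ in each term of $Z^\theta$, which gives 1. Changing the initial state changes each term by a factor of at most $\delta^{-2}e^\lambda$. The factors contributed by the policy depend only on $o$ and $\xi$. This gives 2 and the last part of 3. By Assumption 1(a) and (c), changing the flow changes each term by a factor of at most $e^{c\|z-z'\|}$, which gives the rest of 3. In 4, the exceptional event contributes at most $1$ to expectations that are at least $1$, and 3 applies outside it. ∎

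We now relate this model to the game. Fix a profile $\boldsymbol\pi$ and a possible value $z$ of $d=(d_t)_{t<T}$. There are at most $e^{\Theta T}$ such values, where $\Theta=|\mathsf S|\log(N+1)$. Write $P^\pi_z$ for $P^\pi_{\xi,z}$ with $\xi=z$. Let $\mathbf P_z=\bigotimes_jP_z^{\pi^j}$ be the law of $N$ independent agents driven by $z$.

In the game, a configuration $\mathbf x=(x_1,\dots,x_N)$ has probability $\mathbf P_{d(\mathbf x)}(\mathbf x)$. Hence, if $P$ is the law of $d$, then
$$P(z)=\mathbf P_z(d=z),\qquad \mathrm{Law}(\mathbf x\,|\,d=z)=\mathbf P_z(\,\cdot\,|\,d=z).\tag{2}$$
For any family of events $(\mathcal A_z)$, summing over $z$ gives
$$\Pr(\mathbf x\in\mathcal A_d)\le e^{\Theta T}\max_z\mathbf P_z(\mathcal A_z).\tag{3}$$

Let $(P,d)$ be the environment in which $d$ serves as both the signal and the flow. The next result says that each agent effectively faces this environment, even when it deviates. It is proved in the Appendix.

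**Proposition 1.** *For every $\eta>0$ there is $n_0$ such that, if $N,T\ge n_0$, then for every profile $\boldsymbol\pi$, every $i$ and every policy $\pi'$,*
$$|V_i(\pi',\boldsymbol\pi^{-i})-J(\pi';P,d)|\le\eta.\tag{4}$$
*Moreover, with $\bar G_i=E[\hat C(o_i,d)\,|\,d]$,*
$$V_i(\boldsymbol\pi)\ge\frac1{\lambda T}\log E_P\big[e^{\lambda\bar G_i}\big]-\eta.\tag{5}$$

## 3 Partially Observed Mean-Field Games and Self-Enforcing Plans

A *plan* with horizon $T$ and initial law $\mu$ is a pair $(P,\pi)$ of a signal law and a policy. Its flow is determined recursively by the consistency condition
$$z_t=P^\pi_{\xi,z}(s(t)=\cdot\,).$$
A plan with initial law $\kappa_0$ is an *$\varepsilon$-mean-field equilibrium* if $J(\pi;P,z)\le b(P,z)+\varepsilon$. We regard it as an $\varepsilon$-Nash equilibrium of the game with $N=\infty$, with outcome $(\Lambda(P,z),J(\pi;P,z))$.

Exact mean-field equilibria with constant signals exist for every $T$; see [24, Theorem 1]. In our finite setting, one applies Kakutani's theorem to the map sending a flow to the state laws of its best responses.

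To each plan we attach $\Lambda=\Lambda(P,z)$, $b=b(P,z)$, and the *population cost*
$$a=\frac1{\lambda T}\log E_P\big[e^{\lambda G}\big],\qquad G(\xi)=E^\pi_{\xi,z}\big[\hat C(o,z)\big].$$
Thus $a$ charges a risk premium for the public signals and for what remains hidden from the agents, but it averages over their private observations. By Lemma 1(2) and Jensen's inequality,
$$a\le J(\pi;P,z)+c_0/T.\tag{6}$$

**Definition 2.** Let $\mathcal K$ be the set of limits of $(\Lambda,a,b)$ along sequences of plans with initial law $\kappa_0$ and $T\to\infty$. A triple in $\mathcal K$ is *self-enforcing* if $a\le b$. Define
$$\bar v=\max\{b:\ (\Lambda,a,b)\in\mathcal K,\ a\le b\},$$
$$\mathcal E=\big\{(\Lambda,v):\ \max(a,b)\le v\le\bar v\ \text{ for some }(\Lambda,a,b)\in\mathcal K\big\}.$$

The sets $\mathcal K$ and $\mathcal E$ are compact. Self-enforcing triples exist, by (6) applied to exact mean-field equilibria. Only the infinite-population model enters Definition 2.

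**Theorem 1.** *Let Assumption 1 hold and $\lambda>0$. Let $N_n\to\infty$, where $N_n=\infty$ is allowed, and let $T_n\to\infty$ and $\varepsilon_n\to0$. For any $\varepsilon_n$-Nash equilibria of the games with $N_n$ agents and $T_n$ stages, the largest difference between two agents' costs tends to zero, and every limit point of the outcomes belongs to $\mathcal E$.*

The proof, given in the next section, has three steps: (i) by Proposition 1, every agent's cost is close to $b(P,d)$; (ii) the mean-field term carries little information about a typical agent; (iii) a minimax and fixed-point argument turns this fact into a plan that reproduces the mean-field term, including on the rare events that determine the cost.

## 4 Proof of Theorem 1

We begin with an estimate for risk-neutral control. Fix an environment $(Q,z)$. Let $f_I$ be costs indexed by intervals, where $f_I$ depends on the path in $I$ and on the signals up to the end of $I$. Suppose that $|f_{I\cup I'}-f_I-f_{I'}|\le\varkappa$ for adjacent intervals, and that each $f_{\{t\}}$ has oscillation at most $r$.

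For an agent that starts $I$ with state law $\nu$, let $U_I(\nu)$ be the minimal conditional expectation of $f_I$, given the signals preceding $I$. Put $B=(r+2\varkappa)/\delta$.

**Lemma 2.**

1. *$\max_\nu U_I(\nu)-\min_\nu U_I(\nu)\le B$.*
2. *If $z$ is replaced by another flow $\varphi$ in the transition kernel, with the costs $f_I$ unchanged, then $U_{[0,T)}(\mu)$ increases by at most $(B+2\varkappa)L\,E_Q\|\varphi-z\|$.*

*Proof.* 1. The function $U_I$ is concave, being a minimum of linear functions. We use induction on $|I|$; the case $|I|=1$ is clear. Let $t=\min I$ and $I'=I\setminus\{t\}$.

Under any policy, the conditional law $\nu'$ of $s(t+1)$, given the agent's information and action at stage $t$, has all entries at least $\delta$. Hence $\nu'=\delta\nu^*+(1-\delta)\nu''$, where $\nu^*$ maximizes $U_{I'}$ and $\nu''$ is a probability measure. Concavity gives $U_{I'}(\nu')\ge\max U_{I'}-(1-\delta)B$. Therefore, for every $\nu$,
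$$\min f_{\{t\}}-\varkappa-(1-\delta)B\ \le\ U_I(\nu)-E_Q[\max U_{I'}\,|\,\xi_0,\dots,\xi_{t-1}]\ \le\ \max f_{\{t\}}+\varkappa .$$
The two bounds differ by at most $B$.

2. Replace $z_t$ by $\varphi_t$ one stage at a time. With $e=L|\varphi_t-z_t|$, Assumption 1(c) gives
$$q(\cdot|\cdot,\cdot,z_t)=(1-e)\,q(\cdot|\cdot,\cdot,\varphi_t)+e\,\tilde q$$
for some kernel $\tilde q$. Through stage $t$, follow a policy that was optimal before the replacement. Given the resulting information and action, let $X(k)$ be the minimal conditional expectation of $f_{[0,T)}$ when the kernel $k$ is used at stage $t$.

The function $X$ is concave. Splitting $f_{[0,T)}$ after stage $t$ and using part 1 shows that its oscillation is at most $B+2\varkappa$. So the replacement increases $X$ by at most $e(B+2\varkappa)$. Take expectations and sum over $t$. ∎

The next result turns a population that is close in entropy to a controlled one into an exact plan.

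**Proposition 2.** *For every $\eta>0$ there is $\gamma>0$ with the following property. Let $(P,z)$ be an environment with $T\ge1/\gamma$. For some $N\ge1$, let $\pi^1,\dots,\pi^N$ be policies and let $R_{j,\xi}$ be laws on paths such that*
$$\frac1N\sum_jR_{j,\xi}(s(t)=\cdot\,)=z_t\quad\text{for all }t,\xi,\tag{7}$$
$$E_Q\Big[\frac1N\sum_jH\big(R_{j,\xi}\,\big|\,P^{\pi^j}_{\xi,z}\big)\Big]\le\gamma\,\big(T+H(Q|P)\big)\quad\text{for all }Q.\tag{8}$$
*Put $\bar G(\xi)=\frac1N\sum_jE_{R_{j,\xi}}[\hat C(o,z)]$. Then, for every initial law $\mu$, there is a plan with signal law $P$ whose triple satisfies*
$$a\le\frac1{\lambda T}\log E_P[e^{\lambda\bar G}]+\eta,\qquad|b-b(P,z)|\le\eta,\qquad W_1(\Lambda,\Lambda(P,z))\le\eta .$$

*Proof.* Assume $\eta<1$. For $D>0$, put $B=(1+2D+2c_0)/\delta$ and $D'=(B+2c_0)L$. Since $2L/\delta<1$, we can fix $D$ so large that $D-D'-c_0\ge3/\eta$.

Consider an agent with initial law $\mu$ and policy $\pi$ whose transitions are driven by an arbitrary flow $\varphi$. Given $\xi$, let $\rho^{\pi,\varphi}$ be the sequence of its state laws and let $G^{\pi,\varphi}=E^\pi_{\xi,\varphi}[\hat C(o,z)]$. Both are linear in $\pi$. Put
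$$\Psi^{\pi,\varphi}=G^{\pi,\varphi}+D\|\rho^{\pi,\varphi}-z\|-D'\|\varphi-z\|.$$
We claim that, if $\gamma$ is small, then for each $\varphi$ some $\pi$ satisfies
$$E_P\big[e^{\lambda\Psi^{\pi,\varphi}}\big]\le e^{\lambda\eta T}E_P\big[e^{\lambda\bar G}\big].\tag{9}$$

*Step 1: reduction to a control problem.* The function $E_Q[\Psi^{\pi,\varphi}]-H(Q|P)/\lambda$ is continuous, convex in $\pi$ and concave in $Q$. It is negative when $H(Q|P)>\lambda(1+2D)T$. By (1) and the minimax theorem, it suffices to prove
$$\min_\pi E_Q[\Psi^{\pi,\varphi}]\le E_Q[\bar G]+\eta T\tag{10}$$
whenever $H(Q|P)\le\lambda(1+2D)T$. Fix such a $Q$.

Write $\|\rho-z\|=\max_g\sum_t\langle g_t,\rho_t-z_t\rangle$, where $g_t:\mathsf S\to[-1,1]$ may depend on $\xi_0,\dots,\xi_t$. A second application of the minimax theorem allows us to fix $g$ before choosing $\pi$. Define
$$f_I=\hat C_I(o,z)+D\sum_{t\in I}g_t(s(t)).$$
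Lemma 2 applies with $r=1+2D$ and $\varkappa=c_0$. By its second part, (10) follows once we show, in the environment $(Q,z)$, that
$$U_{[0,T)}(\mu)\le E_Q\Big[\bar G+D\sum_t\langle g_t,z_t\rangle\Big]+\eta T.\tag{11}$$

*Step 2: proof of (11).* Divide the horizon into $n=\lceil T/K\rceil$ consecutive blocks $I_k$ of length at most $K$. Put $\underline U=\sum_kE_Q[\min_\nu U_{I_k}(\nu)]$. Optimizing in each block separately and using Lemma 2(1), we get
$$U_{[0,T)}(\mu)\le\underline U+n(B+c_0).\tag{12}$$

Let $\mathbf Q_j(\xi,x)=Q(\xi)R_{j,\xi}(x)$ and $\mathbf Q'_j(\xi,x)=Q(\xi)P^{\pi^j}_{\xi,z}(x)$. Under $\mathbf Q'_j$, the conditional expectation of $f_{I_k}$, given the signals and the path before $I_k$, is at least $\min U_{I_k}$.

Compare the conditional laws of the signals and the path in block $k$ under $\mathbf Q_j$ and $\mathbf Q_j'$. By the chain rule, the $\mathbf Q_j$-expectations of their relative entropies sum to $H_j=H(\mathbf Q_j|\mathbf Q'_j)$. The oscillation of $f_{I_k}$ is at most $rK$. The Pinsker and Cauchy–Schwarz inequalities therefore give
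$$E_{\mathbf Q_j}[f_{[0,T)}]\ge\underline U-nc_0-rK\sqrt{nH_j/2}.\tag{13}$$

Average (13) over $j$. By (7), the left side becomes the expectation on the right of (11). By (8), the average of the $H_j$ is at most $\gamma(1+\lambda r)T$. Together with (12), this proves (11) with error
$$n(B+2c_0)+rK\sqrt{n\gamma(1+\lambda r)T/2}.$$
The error is at most $\eta T$ if we first take $K$ large and then $\gamma$ small. This establishes (9).

*Step 3: fixed point.* Map $\varphi$ to the set of flows $\rho^{\pi,\varphi}$ such that $\pi$ satisfies (9). The values are nonempty. They are convex because the left side of (9) is convex in $\pi$. The graph is closed by continuity. Kakutani's theorem gives $\pi$ satisfying (9) with $\varphi=\rho^{\pi,\varphi}$. Thus $(P,\pi)$ is a plan with flow $\varphi$.

By Lemma 1(3), its function $G$ is at most $G^{\pi,\varphi}+c_0\|\varphi-z\|$. Hence
$$E_P\big[e^{\lambda(G+3\|\varphi-z\|/\eta)}\big]\le e^{\lambda\eta T}E_P[e^{\lambda\bar G}]\le e^{2\lambda T}.$$
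This gives the bound on $a$. It also gives $P(\|\varphi-z\|>\eta T)\le e^{-\lambda T}$ by Markov's inequality. With Lemma 1(4), the other two bounds follow with $c\eta$ in place of $\eta$, which suffices. ∎

*Proof of Theorem 1.* It is enough to consider subsequences on which $N_n$ is always finite or always infinite. In the second case, (6) shows that every limit point has the form $(\Lambda,b)$ for a self-enforcing triple $(\Lambda,a,b)$. Such a point lies in $\mathcal E$.

Now let $N_n$ be finite, and drop the index. By (4) and the equilibrium property,
$$V_i=b(P,d)+o(1)\quad\text{uniformly in }i.\tag{14}$$
Let $R_{j,z}$ be the law of $x_j$ given $d=z$. Then (7) holds. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. So (2) gives
$$\sum_jH(R_{j,z}|P_z^{\pi^j})\le H\big(\mathbf P_z(\cdot|d=z)\,\big|\,\mathbf P_z\big)=-\log P(z).$$
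Since $E_Q[-\log P]\le H(Q|P)+\Theta T$, condition (8) holds with $\gamma=\Theta/N\to0$.

By Hölder's inequality, (5) and (14),
$$\frac1{\lambda T}\log E_P[e^{\lambda\bar G}]\le\frac1N\sum_iV_i+o(1)=b(P,d)+o(1).$$
Proposition 2 now gives plans with initial law $\kappa_0$ such that $a\le b+o(1)$, $b=V_1+o(1)$, and $\Lambda$ is within $o(1)$ of that of the game. Every limit outcome is again $(\Lambda,b)$ for a self-enforcing triple. ∎

## 5 Approximation of Nash Equilibria

We now state the converse of Theorem 1.

**Theorem 2.** *Let Assumption 1 hold and $\lambda>0$. For every $(\Lambda,v)\in\mathcal E$ and $\varepsilon>0$ there is $n_0$ such that, whenever $N,T\ge n_0$, with $N=\infty$ allowed, the game has a symmetric $\varepsilon$-Nash equilibrium whose outcome is within $\varepsilon$ of $(\Lambda,v)$.*

The construction has four steps: (i) we combine the desired plan with a rarely used self-enforcing plan; (ii) the agents repeat the combined plan, drawing its signals from the fluctuations of the mean-field term, and each agent switches to best responses if its perceived cost becomes unusually high; (iii) we show that very few agents switch; (iv) we show that this rule for switching is nearly optimal. No deviation is ever punished.

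**Corollary 1.** *Let Assumption 1 hold and $\lambda>0$. For every $\eta>0$ and all sufficiently small $\varepsilon>0$ there is $n_0$ such that, for all $N,T\ge n_0$, with $N=\infty$ allowed, the set of outcomes of $\varepsilon$-Nash equilibria is within Hausdorff distance $\eta$ of $\mathcal E$.*

*Proof.* One inclusion follows from Theorem 1 by contradiction. For the other, apply Theorem 2 to a finite $\eta/2$-net of $\mathcal E$. ∎

**Remark 1.** The error $\varepsilon$ is measured per stage. Theorem 1 applies in particular to exact Nash equilibria, which exist because the game is finite. We do not claim that every point of $\mathcal E$ is a limit of exact or sequentially rational equilibria.

## 6 Proof of Theorem 2

We need two elementary facts. In both, the horizon is divided into blocks of equal length $K$.

**Lemma 3.** *Suppose that, given the earlier signals and for every starting law, the best-response cost of each block lies in $[b_-,b_+]$. Then the best-response cost of the whole environment lies in $[b_-,b_++c_0/K]$.*

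*Proof.* Condition on the entire past before the last block, then before the preceding block, and so on. Under any policy, each block contributes a factor of at least $e^{\lambda Kb_-}$. If the agent uses in each block the best response for the uniform starting law, each block contributes at most $e^{\lambda(Kb_++c_0)}$, by Lemma 1(3). ∎

**Lemma 4.** *Suppose that in each block the policy $\sigma$ uses fresh randomization and no private information from earlier blocks. Let $F=\sum_kF_k$, where $F_k$ is a function of the path in block $k$ and $|F_k|\le K$. Then, for all $\xi$, $z$ and $\theta\in\mathbb R$,*
$$\log E^\sigma_{\xi,z}\big[e^{\theta(F-E^\sigma_{\xi,z}F)}\big]\le2\theta^2KT/\delta^2 .$$

*Proof.* Two copies with different pasts can be coupled with probability at least $\delta$ at the start of each block, and then agree forever. Hence the Doob martingale of $F$ over the blocks has increments bounded by $2K\sum_{j\ge0}(1-\delta)^j=2K/\delta$. Apply the Azuma–Hoeffding inequality. ∎

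*Proof of Theorem 2.* Take $(\Lambda,a_0,b_0)\in\mathcal K$ with $\max(a_0,b_0)\le v$, and a self-enforcing triple $(\Lambda_1,a_1,\bar v)$. Fix a small $\eta>0$.

*Step 1: one plan from every initial law.* We construct $K\ge\eta^{-2}$, a signal law $P^*$ on $K$ stages with a constant first signal, and a plan $(P^*,\pi^\mu)$ for every initial law $\mu$. Its triple will satisfy
$$a^\mu\le v+c\eta,\qquad|b^\mu-v|\le c\eta,\qquad W_1(\Lambda^\mu,\Lambda)\le c\eta .\tag{15}$$

For $j=0,1$, choose a plan with a large horizon $K_j\ge1/\eta$ whose triple is within $\eta$ of the $j$th triple. Apply Proposition 2 with $N=1$ and with $R_{1,\xi}$ equal to the path law of this plan. We obtain plans from every initial law, with a common signal law.

Repeat these plans $K_{1-j}$ times with independent signals, restarting each time from the current state law. Both families now have horizon $K'=K_0K_1$. The upper bound on $a$ and the values of $b$ and $\Lambda$ are preserved up to $c\eta$. For $a$, this follows from Lemma 1(1) by successive conditioning. For $b$, it follows from Lemma 3 and Lemma 1(3). For $\Lambda$, it follows by averaging.

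Next, let the first signal also select the family, choosing family $1$ with probability
$$p=\eta\,e^{-\lambda K'(\bar v-v)}.$$
The quantities $e^{\lambda K'a}$, $e^{\lambda K'b}$ and $\Lambda$ of the combined plan are the averages, with weights $1-p$ and $p$, of those of the two families. The first two are therefore at most $2e^{\lambda K'(v+c\eta)}$, and the second is at least $\eta e^{\lambda K'(v-c\eta)}$. Since $K'\ge\eta^{-2}$ and $p\le\eta$, we obtain (15).

Finally, prefix one stage with a constant signal and a fixed action, and start the combined plan from the resulting law. This changes the triple by at most $c/K'$. Set $K=K'+1$.

*Step 2: the policy.* Let $N$ be finite for now. Fewer than $K$ final stages affect all costs and outcomes by $O(K/T)$, so we may assume $T=nK$. Denote the blocks by $I_0,\dots,I_{n-1}$.

Fix $s^\circ\in\mathsf S$ and an integer $M$. Given the past of all agents, $Nd_t(s^\circ)$ is a sum of $N$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$. The nontrivial Fourier coefficients of its residue modulo $M$ therefore tend to zero as $N\to\infty$, uniformly over the past and the profile. So the residue is nearly uniform.

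Allot the residues to the possible next signals, nearly in proportion to their conditional probabilities under $P^*$. If $M$ is large, and then $N$ is large, this defines signals $\xi_t$ as functions of $d_0,\dots,d_t$ with the following property.

(S) Under any profile, the law of $\xi_t$ given $d_0,\dots,d_{t-1}$ is within a factor $e^{\pm\eta/K}$ of its $P^*$-law given the earlier signals of the same block.

Let $z$ be a value of $d$. In block $k$, the *current plan* is $(P^*,\pi^\mu)$ with $\mu=z_{kK}$. Let $\varphi$ be the concatenation of the flows of the current plans. Let $G_k$ be the function $G$ of the current plan, evaluated at the signals of block $k$. Let $\sigma$ be the policy that follows the current plan in every block. Put
$$\hat C_k=\hat C_{I_k}(o,\varphi),\qquad\bar C_k=E^\sigma_z\Big[\sum_{j<k}\hat C_j\Big].$$
The number $\bar C_k$ depends only on the values of $z$ before block $k$.

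Let $\tau$ be the first $k<n$ such that
$$\sum_{j<k}\hat C_j>\bar C_k+\eta T,$$
and let $\tau=n$ if there is none. The policy $\pi$ follows $\sigma$ before block $\tau$. From then on, it uses in each block a best response to the current plan. Suppose that all agents use $\pi$, and let $P$ be the law of $d$.

*Step 3: the mean-field term follows the plans.* Fix $z$ and a small $\zeta>0$. Under $\mathbf P_z$, couple each agent with a copy that always follows $\sigma$, so that the two agree before block $\tau$.

By Lemma 4, an agent switches with probability at most $n\,e^{-\eta^2\delta^2T/(8K)}$. For large $T$ this is at most $e^{-c_1T}$, where $c_1>0$ does not depend on $N$ or $T$. Hence more than $\zeta N$ agents switch with probability at most $2^Ne^{-c_1\zeta NT}$.

Let $\rho(z)$ be the sequence of state laws under $P^\sigma_z$, and let $\tilde d$ be the empirical flow of the copies. Lemma 4 and a union bound over sign patterns give
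$$\mathbf P_z\big(\|\tilde d-\rho(z)\|>\zeta T\big)\le2^{|\mathsf S|T}e^{-\zeta^2\delta^2NT/(8K)}.$$
Since $\Theta=O(\log N)$, inequality (3) yields, for all large $N$ and $T$,
$$P\big(\|d-\rho(d)\|>3\zeta T\big)\le e^{-\lambda T}.\tag{16}$$

For $t\in I_k$, let $\Delta_t$ be the $\ell^1$ distance between the laws of the path from $s(kK)$ to $s(t)$ under $P^\sigma_z$ and under the current plan. Then
$$\Delta_{kK}=|\rho_{kK}-z_{kK}|,\qquad\Delta_{t+1}\le\Delta_t+2L|z_t-\varphi_t|,\qquad|z_t-\varphi_t|\le|z_t-\rho_t|+\Delta_t .$$
Iterating within each block gives a constant $c_K$, independent of $N$ and $T$, such that
$$\|z-\varphi\|+\sum_k\big|E^\sigma_z[\hat C_k]-G_k\big|\le c_K\|z-\rho(z)\|.$$
Take $\zeta=\eta/(3c_K)$. By (16), outside an event of probability at most $e^{-\lambda T}$,
$$\|d-\varphi\|\le\eta T\qquad\text{and}\qquad\bar C_k\le\sum_{j<k}G_j+\eta T\ \text{ for all }k.\tag{17}$$

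*Step 4: the costs.* Consider the environment $(P,\varphi)$, whose signals are $d$ and whose flow is $\varphi$.

Condition on $d_0,\dots,d_{kK}$. In the rest of block $k$, reweight each transition of $d$ so that $\xi_t$ has exactly its $P^*$-conditional law, keeping the law of $d_t$ given $\xi_t$ and the past. By (S), this changes probabilities by a factor within $e^{\pm\eta}$. After the reweighting, an agent who sees only $\xi$ can simulate $d$ stage by stage with private randomness. Seeing $d$ is then of no use to it.

It follows from (15) and Lemma 1(3) that the best-response cost of each block is within $c\eta$ of $v$, for every past and every starting law. The same holds for the cost of the block policy used after switching. Lemma 3 gives
$$b(P,\varphi)\ge v-c\eta .\tag{18}$$

We now bound the cost of $\pi$. Let $\mathcal A_k$ be the event that $\tau=k$ and $\bar C_k\le\sum_{j<k}G_j+\eta T$. It is determined by $o$ and $d$ before block $k$. Since the agent had not switched at block $k-1$, on $\mathcal A_k$ we have
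$$\sum_{j<k}\hat C_j\le\sum_{j<k}G_j+2\eta T+K.$$
Condition backward through the blocks $n-1,\dots,k$. Then condition on $o$ and $d$ before block $k$, and use Lemma 1(1) and (2). Since $n\le\eta^2T$, this gives
$$E\big[e^{\lambda C};\mathcal A_k\big]\le e^{\lambda(v(T-kK)+c\eta T+K)}\,E_P\Big[e^{\lambda\sum_{j<k}G_j}\Big].$$
By (S) and the bound on $a^\mu$ in (15), the last expectation is at most $e^{\lambda(v+c\eta)kK}$. The event on which (17) fails contributes at most $1$. Summing over $k$, we obtain for large $T$
$$J(\pi;P,\varphi)\le v+c\eta .\tag{19}$$

By (17) and Lemma 1(4), the bounds (18) and (19) also hold in the environment $(P,d)$. Proposition 1 then shows that $(\pi,\dots,\pi)$ is a $c\eta$-Nash equilibrium with cost within $c\eta$ of $v$. By (S), (15) and (17), its mean-field statistic $\Lambda(P,d)$ is within $c\eta$ of $\Lambda$.

For $N=\infty$, draw the signals of the blocks independently from $P^*$. Define the flow $z$ and the policy $\pi$ together, stage by stage, by the same rule. The switching estimate gives $\|z-\rho\|\le2Te^{-c_1T}$ for every signal path, and this replaces (16). The rest of the argument is unchanged, and Proposition 1 is not needed. Since $\eta$ was arbitrary, the proof is complete. ∎

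## 7 Vanishing Risk Factor

We now write $\bar v(\lambda)$ for the worst limiting cost and relate it to the risk-neutral mean-field game. For a plan $(P,\pi)$, let $a^\circ(P)=\frac1TE[C]$, and let $b^\circ(P)$ be the minimum of $\frac1TE[C]$ over all policies against its flow.

Let $\mathcal M$ be the set of limits of $b^\circ$ along plans with initial law $\kappa_0$ such that $T\to\infty$ and $a^\circ-b^\circ\to0$. It is the nonempty compact set of long-run costs of risk-neutral mean-field equilibria with public signals.

**Theorem 3.** *Under Assumption 1,*
$$\min\mathcal M\le\liminf_{\lambda\downarrow0}\bar v(\lambda)\le\limsup_{\lambda\downarrow0}\bar v(\lambda)\le\max\mathcal M .$$
*In particular, if $\mathcal M$ is a single point, then $\bar v(\lambda)$ converges to it.*

*Proof.* Fix $\eta>0$. Choose $\ell$ with $(1-\delta)^\ell\le\eta$, then $K\ge(\ell+1/\delta)/\eta$, and let $\lambda\le\eta\delta^2/(2K)$. Consider a plan with a long horizon. After removing fewer than $K$ final stages, we may assume that $K$ divides $T$.

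Consider policies $\sigma=(\sigma_k)$ of the following form. In block $k$ the agent plays a fixed action for $\ell$ stages, and then uses a fresh policy $\sigma_k$ on the remaining interval $I_k$. Given $\xi$, its state law at the start of $I_k$ is within $\eta$ in total variation of the law $\nu_k$ obtained by starting the block from the uniform law.

Let $X^\sigma(\xi)$ be the sum over $k$ of the expected costs on $I_k$ when $\sigma_k$ starts from $\nu_k$. It is affine in $(\sigma_k)$. By Lemma 4,
$$\tfrac1\lambda\log E^\sigma_{\xi,z}[e^{\lambda C}]\le E^\sigma_{\xi,z}[C]+\eta T\le X^\sigma+3\eta T .$$
For every $Q$, Lemma 2(1) with the additive cost $m$ gives
$$\min_\sigma E_Q[X^\sigma]=\sum_kE_Q[U_{I_k}(\nu_k)]\le\sum_kE_Q[\min U_{I_k}]+\eta T\le Tb^\circ(Q)+\eta T .$$
By (1) and the minimax theorem, there is therefore a $Q$ such that
$$b\le b^\circ(Q)-\frac{H(Q|P)}{\lambda T}+4\eta .$$

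The pair $(Q,\pi)$ is again a plan, because consistency is imposed on each signal path. By Lemma 1(2), Jensen's inequality and (1),
$$a\ge a^\circ(Q)-\frac{H(Q|P)}{\lambda T}-\frac{c_0}T .$$
Thus, if $a\le b+\eta$ and $T$ is large,
$$a^\circ(Q)\le b^\circ(Q)+6\eta\qquad\text{and}\qquad b\le b^\circ(Q)+4\eta .\tag{20}$$

Apply (20) to plans approaching a self-enforcing triple with $b=\bar v(\lambda)$, and let $\eta\to0$. This gives the upper bound.

For the lower bound, apply (20) to exact mean-field equilibria with constant signals. Then $Q=P$, and $b\ge b^\circ(P)$ by Jensen's inequality. Every limit point of $b$ as $T\to\infty$ is at most $\bar v(\lambda)$. Letting $\eta\to0$ completes the proof. ∎

## 8 An Example

Suppose that the next state has law $q(\cdot|u)$, depending only on the action, and that
$$m(s,u,d)=e(s)+g(u)+F(d).$$
For $(s,y)$ with law $q(s|u)\,l(y|s)$, define
$$\alpha(u)=g(u)+\tfrac1\lambda E\big[\log E[e^{\lambda e(s)}|y]\big],\qquad\beta(u)=g(u)+\tfrac1\lambda\log E[e^{\lambda e(s)}].$$
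Then $\alpha\le\beta$. Let $\beta_*=\min\beta$. For $p\in\mathcal P(\mathsf A)$, write $pq=\sum_up(u)q(\cdot|u)$. Let $\mathcal C$ be the convex hull of the points $(\langle p,\alpha\rangle,F(pq))$. We claim that
$$\bar v=\beta_*+\max\{f:\ (w,f)\in\mathcal C,\ w\le\beta_*\}.\tag{21}$$

For a plan, let $p_t$ be the law of $u(t)$ given $\xi$. Let $(w,f)\in\mathcal C$ be the time average of $(\langle p_t,\alpha\rangle,F(p_tq))$. The states are conditionally independent given $o$, and a constant minimizer of $\beta$ is a best response up to a bounded total cost. Hence, up to $O(1/T)$,
$$a=\frac1{\lambda T}\log E_P[e^{\lambda T(w+f)}],\qquad b=\beta_*+\frac1{\lambda T}\log E_P[e^{\lambda Tf}].$$
Plans with constant signals approach every point of $\mathcal C$, which proves "$\ge$" in (21). Conversely, let $Q$ be the maximizer in (1) for $Tf$. If $a\le b+o(1)$, then $E_Q[w]\le\beta_*+o(1)$, while $b\le\beta_*+E_Q[f]+o(1)$. This proves "$\le$".

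Formula (21) shows the role of the observations. Suppose that $\beta$ has a unique minimizer $u^*$. If $y$ is independent of $s$, then $\alpha=\beta$, and $\bar v$ is the mean-field equilibrium cost $\beta_*+F(q(\cdot|u^*))$. If instead $\alpha(u^*)<\beta_*$, and some $p$ has $F(pq)>F(q(\cdot|u^*))$, then $\bar v$ is strictly larger. Informative observations thus make the worst equilibrium worse.

**The risk-neutral case.** Take $\mathsf S=\mathsf A=\mathsf Y=\{0,1\}$, uniform $l$ and $\kappa_0$, and
$$q(u|u)=\tfrac34,\qquad m(s,u,d)=\tfrac14u+\tfrac12d(1).$$
Here $\bar v=1/8$. Up to $O(1/T)$, every plan has $b\ge1/8$ and $a\ge1/8+\bar p/2$, where $\bar p$ is the expected frequency of action $1$. So $\mathcal E$ is a single point. For every $\lambda>0$, the outcomes in Theorem 1 converge to the mean-field equilibrium outcome, with $d(1)=1/4$ and cost $1/8$.

Now use the cost $\frac1TE[C_i]$. For $N=\infty$, a plan has regret $\bar p/4$, so the only limiting equilibrium cost is again $1/8$. For finite $N\ge2$, the cost of Agent $i$ is, up to $O(1/T)$, the expected time average of
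$$\frac18+\frac{u_i}4+\frac1{4N}\sum_ju_j .\tag{22}$$

Divide the horizon into $n$ rounds of $4K$ stages. In each round, all agents play $1$ in the first $K$ stages and $0$ afterwards. They then test whether the average of $d_{t+1}(1)$ over those $K$ stages is at least $\frac34-\frac\eta{4N}$. If it is not, they play $1$ in all later rounds.

If one agent plays $0$ in a fraction $w$ of those stages, the tested average is $\frac34-\frac w{2N}$ plus a martingale error. For large $K$, with probability at least $1-\eta$, all these errors are smaller than $\frac\eta{4N}$ in absolute value, whatever that agent does.

On this event, conforming play passes every test, and (22) averages $1/4$. A deviator passes a test only if $w<\eta$, and then (22) averages at least $1/4-\eta$ in that round. In the rounds after a failed test, (22) is at least $\frac18+\frac{N-1}{4N}\ge\frac14$. The profile is therefore an $O(\eta+1/n)$-Nash equilibrium with cost $1/4+O(\eta)$.

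Thus $1/4$ is a limiting risk-neutral equilibrium cost when $T$ grows fast enough with $N$. It is not one when $N=\infty$. Neither is it one when $N$ grows fast enough with $T$. Indeed, for fixed $T$, a deviator's effect on the law of $d$ vanishes in total variation as $N\to\infty$, since it shifts each count of $N-1$ conditionally independent nondegenerate Bernoulli variables by at most one. Always playing $0$ then saves a quarter of the agent's frequency of action $1$, up to $o(1)$. Hence the two limits do not commute for risk-neutral agents.

## 9 Conclusion

We have determined the limit outcomes of approximate Nash equilibria of partially observed risk-averse mean-field games when the population and the horizon both grow. The model has finite spaces, positive kernels, a Lipschitz cost, weakly coupled dynamics, and an observed mean-field term. Under these conditions, the infinite-population game with public signals describes the finite game at all relative speeds of the two limits, which is false for risk-neutral agents. The limit set is governed by the comparison between the population's perceived cost and the best-response cost. It remains open which of these outcomes are limits of exact equilibria, and what the limit set is when the agents do not observe the mean-field term.

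## 10 Appendix

### 10.1 Hiding One Agent in the Population

Fix a profile, an index $i$, and a value $z$ of $d$. For $s\in\mathsf S^T$, let
$$\Gamma(z|s)=\mathbf P_z\Big(\delta_{s(t)}+\sum_{j\ne i}\delta_{s_j(t)}=Nz_t\ \text{ for all }t\Big),\qquad\bar\Gamma(z)=\max_s\Gamma(z|s).$$
These numbers do not depend on the policy of Agent $i$. Let $h$ be the binary entropy function.

**Lemma 5.** *Let $0<\gamma<1/4$. For all large $N$, uniformly in $T$, $i$ and the profile, the following holds. If $\bar\Gamma(z)\ge e^{-2\Theta T}$, then every $\tilde s\in\mathsf S^T$ differs in at most $2\gamma T$ stages from some $s$ such that*
$$\Gamma(z|s)\ge\tfrac14e^{-2(h(\gamma)+4\gamma)T}\,\bar\Gamma(z).$$

*Proof.* Let $\mathsf T$ be the set of even stages or the set of odd stages. Suppose that $\Gamma(z|s)\ge\frac12e^{-(2\Theta+2)T}$. We construct $s'$ that equals $s$ outside $\mathsf T$, differs from $\tilde s$ in at most $\gamma T$ stages of $\mathsf T$, and satisfies
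$$\Gamma(z|s')\ge\tfrac12e^{-(h(\gamma)+4\gamma)T}\,\Gamma(z|s).\tag{23}$$
Since $h(\gamma)+4\gamma\le2$, we can apply this to a maximizer of $\Gamma(z|\cdot)$ with the even stages, and then to the result with the odd stages. That proves the lemma.

Work under $\mathbf P_z$ with the agents $j\ne i$. Condition on their observations, their actions, and their states outside $\mathsf T$. The remaining states are then independent, because each factor in the probability of a path involves at most one of them. Each has a law proportional to a product of at most three factors from $[\delta,1]$. It therefore takes every value with probability at least $\alpha=\delta^3/|\mathsf S|$.

Following [4], generate each such state in two steps. With probability $\delta^3$ declare it *free* and draw it uniformly. Otherwise draw it from the residual law. Let $n_t$ be the vector of counts of the free states at stage $t\in\mathsf T$. These vectors are independent, and their coordinates are binomial with parameters $N-1$ and $\alpha$.

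Call a vector *balanced* if all its coordinates lie between $(1-\gamma)\alpha(N-1)$ and $(1+\gamma)\alpha(N-1)$. By Hoeffding's inequality, more than $\gamma T$ of the $n_t$ are unbalanced with probability at most
$$2^T\Big(2|\mathsf S|\,e^{-2\gamma^2\alpha^2(N-1)}\Big)^{\gamma T}\le\tfrac14e^{-(2\Theta+2)T},\tag{24}$$
for large $N$ and all $T$.

Let $\mathcal W$ consist of the variables conditioned on above, the list of free states, and the values of the states that are not free. Given $\mathcal W$, the $n_t$ are independent uniform multinomial vectors, with mass functions $p_t$.

The event defining $\Gamma(z|s)$ has two parts. At the stages outside $\mathsf T$, it is a $\mathcal W$-measurable event $\mathcal A$. At each $t\in\mathsf T$, it requires $n_t$ to equal a $\mathcal W$-measurable vector $n_t[s]$. Thus
$$\Gamma(z|s)=E\Big[1_{\mathcal A}\prod_{t\in\mathsf T}p_t(n_t[s])\Big].$$
Let $\mathcal B$ be the set of $t\in\mathsf T$ for which $n_t[s]$ is unbalanced. By (24), the event $\{|\mathcal B|\le\gamma T\}$ contributes at least half of this expectation. There are at most $e^{h(\gamma)T}$ sets of that size. Hence, for one such set $\mathcal B_0$, the event $\{\mathcal B=\mathcal B_0\}$ contributes at least $\frac12e^{-h(\gamma)T}\Gamma(z|s)$.

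Let $s'=\tilde s$ on $\mathsf T\setminus\mathcal B_0$ and $s'=s$ elsewhere. Where $s'(t)\ne s(t)$, we have $n_t[s']=n_t[s]+\delta_{s(t)}-\delta_{s'(t)}$. On $\{\mathcal B=\mathcal B_0\}$, and for large $N$,
$$\frac{p_t(n_t[s'])}{p_t(n_t[s])}=\frac{n_t[s](s'(t))}{n_t[s](s(t))+1}\ge\frac{1-\gamma}{1+2\gamma}\ge e^{-4\gamma}.$$
Multiplying over $t$ gives (23). ∎

### 10.2 Proof of Proposition 1

If Agent $i$ uses $\pi'$, then the event $\{x_i=(s,o),\,d=z\}$ has probability $P^{\pi'}_z(s,o)\,\Gamma(z|s)$. Every state path has probability at least $\delta^T$ under $P_z^{\pi^i}$. Therefore
$$\delta^T\bar\Gamma(z)\le P(z)\le\bar\Gamma(z).$$

Call $z$ *regular* if $P(z)\ge e^{-2\Theta T}$. The sum of $\bar\Gamma(z)$ over the other $z$ is at most $\delta^{-T}e^{-\Theta T}$, which is at most $\frac12e^{-\lambda T}$ for large $N$. These $z$ contribute at most $1/2$ to each exponential moment in (4) and (5), and each of those moments is at least $1$. Discarding them costs $O(1/T)$.

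Fix a regular $z$, a value of $o$, and $\theta\in\{0,\lambda\}$. Put
$$w_\theta(s)=P_z^{\pi'}(s,o)\,e^{\theta C}.$$
Changing one coordinate of $s$ changes $w_\theta$ by a factor of at most $\delta^{-3}e^\lambda$. Under the map $\tilde s\mapsto s$ of Lemma 5, each $s$ has at most $e^{h(2\gamma)T}|\mathsf S|^{2\gamma T}$ preimages. Hence, for any $\eta'>0$, if $\gamma$ is small and $N$ and $T$ are large,
$$e^{-\eta'T}\,\bar\Gamma(z)\sum_sw_\theta(s)\ \le\ \sum_sw_\theta(s)\Gamma(z|s)\ \le\ \bar\Gamma(z)\sum_sw_\theta(s).\tag{25}$$

Take $\theta=0$ and $\pi'=\pi^i$ in (25), and sum over $o$. This gives $e^{-\eta'T}\bar\Gamma(z)\le P(z)\le\bar\Gamma(z)$. Now take $\theta=\lambda$ with an arbitrary $\pi'$, and sum over $o$ and over regular $z$. We obtain (4) with error $\eta'/\lambda+O(1/T)$.

Finally, take $\pi'=\pi^i$ and divide the case $\theta=\lambda$ of (25) by the case $\theta=0$. By Lemma 1(2),
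$$E\big[e^{\lambda C_i}\,\big|\,o_i=o,\ d=z\big]\ge e^{-\eta'T-\lambda c_0}\,e^{\lambda\hat C(o,z)} .$$
Average over $o_i$ given $d=z$, apply Jensen's inequality, and sum over regular $z$ with weights $P(z)$. This gives (5). ∎
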